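# Deterministic Finite-Memory Policies for Controlled Markov Chains with a Constraint

Claude

*Autonomous unpublished manuscript*

The optimal policy of Beutler and Ross for a controlled Markov chain with a time-average cost constraint tosses a biased coin. We ask how much reward is lost if the coin is taken away and the controller is a deterministic automaton with $M$ memory states, required to meet the constraint almost surely. It is assumed that there are $N+1$ states, finitely many actions, and a state accessible under every simple policy. For almost every law of motion and almost every level at which the constraint is active, the least loss is $M^{-(N+o(1))M}$. With $r$ binding constraints, $N$ is replaced by $N/r$. For any given law of motion, and almost every active level, the order of the loss is decided by the arithmetic of the transition probabilities used by the Lagrangian-optimal policies. The loss is polynomial in $1/M$ if these are all 0 or 1, and exponentially small if they are algebraic but not all 0 or 1. It is smaller than every exponential if one of them is transcendental.

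## I. Introduction

A controller for a queue or a communication link is commonly built as a finite table, which maps a memory state and an observation to an action and a new memory state. For an unconstrained time-average reward, one memory state is enough. A constraint changes this. Beutler and Ross [3] showed that an optimum is then obtained by choosing between two simple policies with a biased coin. A deterministic table has no coin, but it does observe a random process, and it may try to make the process toss the coin for it.

It is known that the coin can be replaced by dependence on the past. This is done by round-robin rules [15], steering rules [13], and time sharing [1]. Finite memory for randomized policies with several averages is studied in [4]. Alternating the two simple policies in fixed proportions, with counters of size $M$, loses $O(1/M)$.

There is also a literature on making one coin from another. Von Neumann [18] obtained fair bits from a biased coin, Knuth and Yao [11] obtained arbitrary biases from fair bits, and Mossel and Peres [14] determined what automata can do with a coin of unknown bias. Closest to our problem is the theorem of Zhou, Chen, and Bruck [19] that networks of $n$ fair splitters realize exactly the fractions in $[0,1]$ with denominator at most $2^n$. These methods lead to a loss exponentially small in $M$ (Corollary 3.3 below). The best attainable loss does not seem to have been studied.

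In this work we show that, at almost every active level of the constraint, the exponential rate can be beaten if and only if a relevant transition probability is transcendental. For almost every law of motion we find the rate, including the constant in the exponent: a loss $\varepsilon$ requires, and is achieved with,
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{N\log\log(1/\varepsilon)}$$
memory states. The lower bound is a counting argument in the manner of Shannon [17]. The main task is to match it, which means turning almost every bit in the controller's table into a bit of accuracy. For this we combine Lupanov's device of a shared library of subroutines [12] with the nondivergence estimate of Kleinbock and Margulis [10], applied in a dimension that grows with $M$.

The rest of this section states the problem. Section II collects the facts we need about the dynamic programming equation (DPE). Section III builds controllers out of simulated coins, and Section IV shows how finely the biases of those coins can be adjusted. The main theorems are in Section V. Section VI treats several constraints.

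The *state space* is $\mathbf S=\{0,1,\dots,N\}$, with $N\ge1$, and the *action space* $\mathbf A$ is finite. The *law of motion* is $P_{xy}(a)$. Action $a$ in state $x$ earns a reward $C(x,a)$ and incurs a cost $D(x,a)$. A *simple policy* is a map $g:\mathbf S\to\mathbf A$. For a policy $u$ and initial state $x$, the expected time-average reward and cost are $R_x(u)$ and $K_x(u)$, defined by lower and upper limits respectively. We write $V(\alpha)$ for the largest average reward of a causal policy whose average cost is at most $\alpha$.

A *controller with $M$ memory states* consists of an initial memory state $m_0\in\{1,\dots,M\}$ and two maps $a$ and $\delta$. It acts by
$$A_k=a(m_k,X_k),\qquad m_{k+1}=\delta(m_k,X_k).\tag{1.1}$$
Thus $M=1$ gives the simple policies. The process $(m_k,X_k)$ is a finite Markov chain, whose states we call *nodes*. The controller is *admissible* if, from every initial state,
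$$\lim_n\, n^{-1}\sum_{k<n}D(X_k,A_k)\le\alpha\quad\text{almost surely}.\tag{1.2}$$
This is the sample path constraint of [16], and the mixed policy of [3] satisfies it. The *least loss* is
$$L_M(\alpha)=\min_u\,\max_x\,[V(\alpha)-R_x(u)],\tag{1.3}$$
where $u$ runs over the admissible controllers with at most $M$ memory states. We shall consider three questions.

*Question 1.1.* How fast does $L_M(\alpha)$ tend to zero for a typical law of motion?

*Question 1.2.* Which properties of a given law of motion determine the rate?

*Question 1.3.* What is the price of further constraints?

## II. Preliminaries

The following assumption of [3] is in force throughout.

**Hypothesis 2.1.** *Under every simple policy, the state 0 is accessible from every state.*

The averages $R(g)$ and $K(g)$ of a simple policy then do not depend on the initial state. We call $\alpha$ *active* if $K(g)<\alpha$ for some simple policy, while $K(g)>\alpha$ for every simple policy that maximizes $R$. For each $\gamma\ge 0$, the DPE
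$$J+h(x)=\max_a\Big[C(x,a)-\gamma D(x,a)+\sum_yP_{xy}(a)h(y)\Big]\tag{2.1}$$
has a solution, and $J$ is the largest average of $C-\gamma D$ [3, Section II]. The next result is contained in Theorems 4.3 and 4.4 of [3] and their proofs.

**Theorem 2.2.** *Let $\alpha$ be active. Either some simple policy with $K(g)=\alpha$ is optimal, or there are $\gamma>0$ and simple policies $\underline g,\bar g$, attaining the maximum in (2.1) at every state, with $K(\underline g)<\alpha<K(\bar g)$. For any such $\gamma,\underline g,\bar g$, the formula $V(\alpha)=J+\gamma\alpha$ holds throughout the interval $I=(K(\underline g),K(\bar g))$.*

We call $I$ a *coin interval*. There are finitely many coin intervals. They cover the active levels except for finitely many, at which $L_M=0$. Until Section VI we fix a coin interval and take $\alpha\in I$.

Let $\Delta(x,a)\ge0$ be the left side of (2.1) minus the bracket. The pair $(x,a)$ is *conserving* if $\Delta(x,a)=0$. It is *essential* if, in addition, $x$ can be reached from 0 by means of conserving pairs. Put
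$$\mathcal P=\{P_{xy}(a):\ (x,a)\text{ essential},\ y\in\mathbf S\}.\tag{2.2}$$
Every essential pair $(x,a)$ is used by a simple policy $g$ that uses only conserving pairs and under which $x$ is recurrent. To obtain $g$, follow a shortest conserving path from 0 to $x$, put $g(x)=a$, and choose conserving actions elsewhere.

**Lemma 2.3.** *Let $\pi$ be a stationary distribution on the nodes of a controller. Let $\varphi$ be the induced distribution on state-action pairs, and put $R_\pi=\sum\varphi C$ and $K_\pi=\sum\varphi D$. Then*
$$V(\alpha)-R_\pi=\gamma(\alpha-K_\pi)+\sum_{x,a}\varphi(x,a)\Delta(x,a).\tag{2.3}$$

*Proof.* By stationarity the terms containing $h$ cancel, so that $\sum\varphi\Delta=J-R_\pi+\gamma K_\pi$. Now use $V(\alpha)=J+\gamma\alpha$. ∎

**Lemma 2.4.** *There is a constant $c>0$ such that every stationary distribution of every controller gives mass at least $c$ to the nodes with state 0.*

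*Proof.* Let $S_0=\{0\}$. Let $S_{i+1}$ consist of $S_i$ and the states from which every action leads into $S_i$ with positive probability. If these sets stopped growing short of $\mathbf S$, the complement would be closed under some simple policy, contrary to Hypothesis 2.1. Hence $S_N=\mathbf S$. If $p_0$ is the least positive transition probability, every controller therefore visits 0 within $N$ steps with probability at least $p_0^N$. We may take $c=p_0^N/(N+1)$. ∎

## III. Simulation of the Coin

A *routine* is an automaton of the form (1.1) that is started at a visit to 0 and stops, with an output, at a later visit to 0. Its *size* is its number of memory states. When one routine stops, the next acts at that same epoch. This is arranged by copying one table entry, so that joining routines costs no memory. By the strong Markov property, each run of a routine is independent of what preceded it.

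A *cycle* of a simple policy $g'$ applies $g'$ until the next visit to 0. If $t(g')$ is its mean length, its expected *excess*, by which we mean the expected sum of $D-\alpha$, is
$$z(g')=t(g')\,[K(g')-\alpha].\tag{3.1}$$
Put $z_+=z(\bar g)>0$ and $z_-=-z(\underline g)>0$.

Suppose now that $\mathcal P$ contains a number $p\in(0,1)$. Fix a simple policy $g$ using only conserving pairs, a state $x^*$ recurrent under $g$, and a state $y^*$, with $P_{x^*y^*}(g(x^*))=p$. All the following routines apply $g$ throughout. Constants denoted by $c$ or implied by $O(\cdot)$ may depend on the model, on $\alpha$, and on these choices, but on no other parameter.

A *trial* waits for $x^*$, reports success if the next state is $y^*$, and returns to 0. A *fair bit* repeats pairs of trials until the two results differ [18]. Both have size and mean duration $O(1)$.

A *scan* produces one of several outcomes, whose probabilities we call its *weights*, or else overflows. It need not end at 0. We use two kinds, each with a depth $d\ge1$ and with mean duration $O(1)$.

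* The *slow scan* makes trials until the first failure, and overflows after $d$ successes. Its weights are $(1-p)p^j$, $0\le j<d$, and its size is $O(d)$.
* The *direct scan* is available when all $P_{0y}(g(0))$ are positive, and we then take $x^*=y^*=0$. It counts the number $j$ of consecutive transitions from 0 to 0, and overflows after $d$ of them. Otherwise its outcome is $(j,y)$, where $y\neq0$ is the state entered next. Its $Nd$ weights are $p^jP_{0y}(g(0))$, and its size is only $d+1$.

A *tosser* is a routine that applies $g$ and has output $\pm1$. Its *mean* is the expected output. A family of tossers is *synchronous* if its members stop at the same time on every trajectory. A synchronous family is an *$(s,\tau,\eta,\varepsilon)$-family*, where $0<\eta\le 1$, if

* each member has size at most $s$ and mean duration at most $\tau$, and
* every point of $[-\eta,\eta]$ is within $\varepsilon$ of the mean of some member.

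Synchrony is needed because cost accrues during the toss, and this cost must not change as the mean is adjusted.

**Lemma 3.1.** *If there is an $(s,\tau,\eta,\varepsilon)$-family with $\varepsilon\le\eta/2$, then $L_M(\alpha)\le c(\tau+1/\eta)\,\varepsilon$ for all $M\ge s+c(\tau+1/\eta)$.*

*Proof.* All members have the same expected excess $z_0=O(\tau)$. Put
$$n=\Big\lceil\frac{|z_0|+z_-/\eta}{z_+}\Big\rceil,\qquad n'=\Big\lceil\frac{z_0+nz_+}{z_-}\Big\rceil\ge 0 .$$
Both numbers are $O(\tau+1/\eta)$. The controller applies $g$ until the chain is at 0, and then repeats the following round forever. It runs a tosser of mean $\mu$. If the output is $+1$, it runs $2n$ cycles of $\bar g$. In either case it then runs $n'$ cycles of $\underline g$. This takes $s+O(n+n')$ memory states.

The expected excess of a round is
$$z_0+n(1+\mu)z_+-n'z_-=nz_+(\mu-\mu^*),$$
where $0\le\mu^*\le z_-/(nz_+)\le\eta$. Choose a member whose mean is within $\varepsilon$ of $\mu^*-\varepsilon$. The expected excess then lies in $[-2nz_+\varepsilon,0]$.

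By the renewal reward theorem, the time-average cost converges almost surely to a constant in $[\alpha-2nz_+\varepsilon,\alpha]$. Only conserving pairs are used, so (2.3) bounds the loss by $2\gamma nz_+\varepsilon$. ∎

The next lemma is the basic construction. Each outcome of a scan points into a shared library, and so stores about $\ell$ bits at no cost in memory states.

**Lemma 3.2.** *Take one of the two scans, with size $\sigma$ and weights $w_0,\dots,w_n$. Let $b,\ell\ge1$ be integers, and put $k=b\ell$. There is a synchronous family of tossers, indexed by the vectors $q\in\mathbb Z^{n+1}$ with $\max_j|q_j|<2^k$, with size at most $b\sigma+O(k+2^\ell)$, mean duration $O(\ell)$, and means*
$$(1-2^{-\ell})\,2^{-k}\sum_jq_jw_j.\tag{3.2}$$

*Proof.* We first build the library. For $0\le i\le\ell+1$ and $0\le v\le2^i$ we define $\Lambda(i,v)$, which draws exactly $i$ fair bits and outputs $+1$ with probability $v/2^i$. For $i=0$ this is just a stop with the appropriate output. For $i\ge1$, it draws one fair bit and continues as $\Lambda(i-1,\lfloor v/2\rfloor)$ or $\Lambda(i-1,\lceil v/2\rceil)$ accordingly.

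For $|v|<2^\ell$, the *entry* $v$ waits for state 0 and then runs $\Lambda(\ell+1,2^\ell+v)$. Its mean is $v/2^\ell$. The whole library, with its entries, has size $O(2^\ell)$.

Now write $q_j=\sum_{i=0}^{b-1}v_{ij}2^{(b-1-i)\ell}$ with integers $|v_{ij}|<2^\ell$. The tosser has levels $i=0,\dots,b-1$, and starts at level 0. At level $i$ it draws fair bits until a head appears or $\ell$ tails have appeared. After $\ell$ tails it passes to the next level. After a head it runs a copy of the scan belonging to level $i$, and on outcome $j$ it goes to entry $v_{ij}$. On overflow, or after the last level, it goes to entry 0.

The scan of level $i$ is run with probability $2^{-i\ell}(1-2^{-\ell})$, which gives (3.2). Each level has size $\sigma+O(\ell)$. On average at most two bits are drawn before the scan, and exactly $\ell+1$ are drawn in the library. The vector $q$ affects only which entry is used, and all entries stop at the same time. The family is therefore synchronous. ∎

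**Corollary 3.3.** *In all cases $L_M(\alpha)=O(1/M)$. If $\mathcal P\not\subset\{0,1\}$, then $L_M(\alpha)\le e^{-cM}$ for some $c>0$ and all large $M$.*

*Proof.* Alternate $n$ cycles of $\bar g$ with $\lceil nz_+/z_-\rceil$ cycles of $\underline g$. A round has expected excess in $(-z_-,0]$ and length at least $n$. This gives the first claim, as in Lemma 3.1.

For the second, take $\ell=1$ and the slow scan of depth 1. Lemma 3.2 yields an $(O(k),O(1),(1-p)/4,2^{-k})$-family, to which Lemma 3.1 applies. ∎

One good family can be used repeatedly, because the means of independent signs multiply.

**Lemma 3.4.** *Suppose there is an $(s,\tau,\eta,\varepsilon)$-family with $0<\varepsilon\le\eta^2/3$. Then for every $n\ge1$ there is an*
$$\big(n(4s+c),\ 2\tau+c,\ \eta/2,\ (2\varepsilon/\eta)^n\big)\text{-family}.$$

*Proof.* Since $2\varepsilon/\eta+\varepsilon\le\eta$, some member $T$ has mean within $\varepsilon$ of this number. Write that mean as $2\beta$, so that $\varepsilon/\eta\le\beta\le2\varepsilon/\eta$.

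Given members $T_0,\dots,T_{n-1}$ with means $\mu_j$, we form a new tosser. It remembers a sign, initially $+1$. At stage $j=0,\dots,n-1$ it draws a fair bit. On heads it runs $T_j$, multiplies the result by the sign, and stops with this output. On tails it runs $T$, multiplies the sign by the result, and goes on to the next stage. After the last stage it outputs a fair sign.

Each stage needs two copies of two tossers and of a fair bit, and on average at most two stages are run. The new family is synchronous because the old one is. The new mean is $\frac12\sum_{j<n}\beta^j\mu_j$.

Given $t_0\in[-\eta,\eta]$, choose successively $\mu_j$ within $\varepsilon$ of $t_j$, and put $t_{j+1}=(t_j-\mu_j)/\beta$. Then $|t_{j+1}|\le\varepsilon/\beta\le\eta$, and $t_0=\sum_{j<n}\beta^j\mu_j+\beta^nt_n$. The new mean is thus within $\beta^n$ of $t_0/2$. ∎

## IV. Diophantine Estimates

It remains to determine how densely the numbers (3.2) fill an interval. We begin with typical weights. For large $M$ put
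$$\ell=\lfloor\log_2(M/\log M)\rfloor,\quad d=\ell^2,\quad b=\lfloor(1-\ell^{-1/2})M/d\rfloor,\quad k=b\ell.\tag{4.1}$$
Fix $\nu\ge1$, and let $\xi=(p,\xi_2,\dots,\xi_\nu)\in\mathbb R^\nu$ and $\xi_1=1$. Put $n=\nu d-1$. Let $f_0=1,f_1,\dots,f_n$ be the monomials $p^j\xi_y$, for $0\le j<d$ and $1\le y\le\nu$.

We shall use the following result. A function $\psi$ on $\mathbb R^\nu$ is *$(c_0,\theta)$-good* if, for every ball $B$ and every $\epsilon>0$,
$$|\{\xi\in B:|\psi(\xi)|<\epsilon\}|\le c_0\,\big(\epsilon/\sup\nolimits_B|\psi|\big)^\theta\,|B|.$$
Vectors and their exterior products are measured in the maximum norm of the standard basis.

**Theorem 4.1** (Kleinbock and Margulis [10, Theorem 5.2]). *Let $\Phi:\mathbb R^\nu\to GL_{n+1}(\mathbb R)$ be continuous, let $B$ be a ball, and let $0<\rho\le1/(n+1)$. Suppose that, whenever $w$ is the exterior product of a basis of a nonzero primitive subgroup of $\mathbb Z^{n+1}$, the function $\|\Phi(\xi)w\|$ is $(c_0,\theta)$-good and has supremum at least $\rho$ on $B$. Then for $0<\epsilon\le\rho$, the set of $\xi\in B$ for which $\Phi(\xi)\mathbb Z^{n+1}$ has a nonzero vector of norm less than $\epsilon$ has measure at most*
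$$(n+1)\,c_0\,c_\nu^{\,n+1}(\epsilon/\rho)^\theta\,|B|,$$
*where $c_\nu$ depends only on $\nu$.*

By the inequality of Brudnyi and Ganzburg [5], every polynomial of degree at most $d$ on $\mathbb R^\nu$ is $(4\nu,1/d)$-good. The same is then true of a maximum of absolute values of such polynomials [10, Lemma 3.1].

**Lemma 4.2.** *For almost every $\xi\in(0,1)\times(0,\infty)^{\nu-1}$, the following holds for all large $M$. For each real $t$ with $|t|\le2^{k-1}$ there is $q\in\mathbb Z^{n+1}$ with $\max_i|q_i|<2^k$ and*
$$\Big|\sum_iq_if_i(\xi)-t\Big|\le2^{-nk+2\nu d^6}.\tag{4.2}$$

*Proof.* Put $H=2^{k-d^5}$, which exceeds 1 for large $M$, and
$$\Phi(\xi)q=\Big(H^n\sum_{i=0}^nq_if_i(\xi),\ q_1/H,\dots,q_n/H\Big).$$
This map has determinant 1. Let $B$ be any ball containing $[-1,1]^\nu$.

We verify the hypotheses of Theorem 4.1. Let $w=\sum_Ew_Ee_E$ be a nonzero integer $j$-vector, where $1\le j\le n+1$ and $E$ runs over the $j$-element subsets of $\{0,\dots,n\}$. If $0\notin E$, the $E$ coordinate of $\Phi(\xi)w$ is constant in $\xi$. If $0\in E$, it is
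$$H^{n+1-j}\Big(w_E+\sum_{i\notin E}\pm\, w_{(E\setminus\{0\})\cup\{i\}}\,f_i(\xi)\Big).\tag{4.3}$$
Hence $\|\Phi(\xi)w\|$ is $(4\nu,1/d)$-good.

Every coordinate of $w$ occurs as a coefficient in at least one of the expressions (4.3). The $f_i$ are distinct monomials, so one of the parentheses is a nonzero polynomial. On setting all of $\xi_2,\dots,\xi_\nu$ equal to 0, or one of them equal to 1 and the others to 0, we obtain a nonzero integer polynomial in $p$ of degree less than $d$. By Chebyshev's bound, its maximum modulus on $[-1,1]$ is at least $2^{-d}$. Since $H^{n+1-j}\ge1$, we may take $\rho=2^{-d}/(n+1)$.

Apply Theorem 4.1 with $\epsilon=\rho e^{-d^3}$. The exceptional set has measure at most $e^{-d^2+O(d)}|B|$, which is summable over $M$. By the Borel–Cantelli lemma, for almost every $\xi\in B$ and all large $M$, the first minimum of the lattice $\Phi(\xi)\mathbb Z^{n+1}$ satisfies $\lambda_1\ge e^{-2d^3}$. Countably many balls $B$ cover $\mathbb R^\nu$.

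By Minkowski's second theorem [6], the product of the successive minima is at most 1, so that $\lambda_{n+1}\le e^{2\nu d^4}$. Expand a point in $n+1$ independent lattice vectors of norm at most $\lambda_{n+1}$, and round the coefficients. This shows that every point is within $\varrho=e^{3\nu d^4}$ of the lattice. For the point $(H^nt,0,\dots,0)$ we get $q$ with
$$\Big|\sum_iq_if_i-t\Big|\le\varrho H^{-n},\qquad|q_i|\le\varrho H\quad(1\le i\le n).$$
The first inequality gives (4.2). Finally, $\varrho H=o(2^k)$, and $\sum_i f_i\le(1-p)^{-1}\sum_y\xi_y$. Hence $|q_0|\le|t|+o(2^k)$, and all $|q_i|<2^k$ for large $M$. ∎

Call $\xi$ *typical* if the conclusion of Lemma 4.2 holds. With $\nu=1$ this defines typical numbers $p\in(0,1)$.

Call a *law of motion* typical if all its transition probabilities are positive and, for each action $a$, the vector
$$\big(P_{00}(a),\ P_{02}(a)/P_{01}(a),\ \dots,\ P_{0N}(a)/P_{01}(a)\big)$$
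is typical with $\nu=N$. This vector is a smooth coordinate system on the open simplex. Hence Lebesgue almost every law of motion is typical. Typical laws satisfy Hypothesis 2.1.

**Corollary 4.3.** (i) *For a typical law of motion there is $\eta>0$ such that, for all large $M$, there is an*
$$\big(M-M/\log M,\ O(\log M),\ \eta,\ M^{-(N-o(1))M}\big)\text{-family}.$$
(ii) *If the number $p$ of Section III is typical, there is $\eta>0$ such that, for all large $M$, there is an $(O(M),O(\log M),\eta,M^{-(1-o(1))M})$-family.*

*Proof.* Apply Lemma 3.2 with the parameters (4.1). In case (i) use the direct scan and $\nu=N$, and in case (ii) use the slow scan and $\nu=1$. In both cases the weights are $w_i=w_0f_i(\xi)$, with $w_0$ independent of $M$.

By (3.2) and (4.2), the means approximate every point of $[-w_0/4,w_0/4]$ to within $2^{-\nu dk+2\nu d^6}$. Here $dk=(1-o(1))M\log_2M$ and $d^6=o(M)$. In case (i) the size is at most
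$$b(d+1)+O(k+2^\ell)\le(1-\ell^{-1/2})M+O(M/\log M),$$
which is less than $M-M/\log M$ for large $M$. In case (ii) the size is $O(M)$. ∎

For an arbitrary transcendental number we obtain good approximations only at some scales. Lemma 3.4 will supply the rest. The next lemma is of a type going back to Davenport and Schmidt [7], and we prove it by Gelfond's argument [9]. We use the Mahler measure $\mathfrak M$, which is multiplicative, is at least 1 on nonzero integer polynomials, and is at most the sum of the absolute values of the coefficients. Each coefficient of $Q$ is at most $2^{\deg Q}\mathfrak M(Q)$ in absolute value.

**Lemma 4.4.** *Let $p\in(0,1)$ be transcendental, and let $\kappa\ge1$ be an integer. There are arbitrarily large $H$ with the following property. For every real $t$ there is $Q\in\mathbb Z[T]$, of degree less than $6\kappa$, such that all coefficients of $Q-t$ are less than $H^4/2$ in absolute value and*
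$$|Q(p)-t|\le3\kappa H^{-\kappa/4}.$$

*Proof.* Let $H$ be large. Apply the pigeonhole principle to the polynomials of degree at most $\kappa$ with integer coefficients between 0 and $H/(\kappa+1)$. This gives a nonzero integer polynomial of degree at most $\kappa$ and Mahler measure at most $H$, whose value at $p$ is at most $H^{-\kappa/2}$ in modulus.

To each of its nonconstant irreducible factors $F\in\mathbb Z[T]$, taken with positive leading coefficient, assign the number
$$s(F)=\frac{\deg F}{\kappa}+\frac{\log\mathfrak M(F)}{\log H}\ \ge\ \frac1\kappa.$$
These numbers, counted with multiplicity, sum to at most 2. Some factor $F_H$ therefore satisfies $|F_H(p)|\le H^{-\kappa s(F_H)/4}$. Let $G_H=F_H^{\,j}$ with $j=\lceil1/s(F_H)\rceil\le\kappa$. Since $1\le js(F_H)\le3$, we have
$$\deg G_H\le3\kappa,\qquad\mathfrak M(G_H)\le H^3,\qquad|G_H(p)|\le H^{-\kappa/4}.\tag{4.4}$$

Let $H$ run through the powers of 2. If $F_H$ were eventually constant in $H$, then $G_H(p)$ would take finitely many values. None of them is zero, since $p$ is transcendental, and this contradicts (4.4). Hence $G_H$ and $G_{2H}$ are coprime for arbitrarily large $H$.

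For such $H$, the polynomials $T^iG_H$, $i<\deg G_{2H}$, and $T^iG_{2H}$, $i<\deg G_H$, form a basis of the real polynomials of degree less than $\deg G_H+\deg G_{2H}\le 6\kappa$. Expand the constant $t$ in this basis, and round the coefficients to the nearest integers to obtain $Q$. By (4.4), $|Q(p)-t|\le3\kappa H^{-\kappa/4}$. The coefficients of $Q-t$ are at most $3\kappa\,2^{3\kappa}(2H)^3$ in absolute value, which is less than $H^4/2$ for large $H$. ∎

## V. The Least Loss

The lower bounds rest on an elementary observation. Suppose that for each $M$ we are given a set $\mathcal K_M$ of at most $n_M$ real numbers. By the Borel–Cantelli lemma, for almost every $\alpha$,
$$\operatorname{dist}(\alpha,\mathcal K_M)\ge\frac1{M^2n_M}\quad\text{for all large }M.\tag{5.1}$$

**Lemma 5.1.** *The controllers with at most $M$ memory states give at most $M^{NM}e^{O(M)}$ values of $K_0(u)$. Consequently $L_M(\alpha)\ge M^{-NM}e^{-O(M)}$ for almost every $\alpha\in I$ and all large $M$.*

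*Proof.* We may discard the memory states that no input sequence reaches from $m_0$. With $j$ memory states remaining and $m_0=1$, there are at most $(|\mathbf A|j)^{(N+1)j}$ tables. A relabeling that fixes $m_0$ and preserves the table fixes every reachable memory state. The $(j-1)!$ relabelings therefore act freely, and they do not change $K_0(u)$. Dividing by $(j-1)!$ and summing over $j\le M$ gives the count.

If $u$ is admissible, then $K_0(u)\le\alpha$. Apply (2.3) to the limiting average distribution of the nodes from $(m_0,0)$. It shows that the loss is at least $\gamma(\alpha-K_0(u))$. Now use (5.1). ∎

We can now answer Question 1.1.

**Theorem 5.2.** *Let $\mathbf A$ be finite and let the law of motion on $N+1$ states be typical, as almost every law is. Let $C$ and $D$ be arbitrary. Then*
$$L_M(\alpha)\le M^{-(N-o(1))M}$$
*for every active $\alpha$, and for almost every active $\alpha$,*
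$$\lim_{M\to\infty}\frac{\log(1/L_M(\alpha))}{M\log M}=N.\tag{5.2}$$

*Proof.* By Theorem 2.2 it is enough to treat one coin interval. The upper bound on $L_M$ follows from Corollary 4.3(i) and Lemma 3.1, which needs only $O(\log M)$ further memory states. The lower bound is Lemma 5.1. ∎

*Remark 5.3.* Since $L_M$ is non-increasing in $M$, inversion of (5.2) gives the memory requirement stated in Section I. Lemma 5.1 uses admissibility only through $K_0(u)\le\alpha$. Theorem 5.2 therefore also holds if (1.2) is weakened to the constraint in expectation used in [3].

The answer to Question 1.2 depends on the set $\mathcal P$ of (2.2).

**Theorem 5.4.** *Let $\mathbf A$ be finite, assume Hypothesis 2.1, and let $I$ be a coin interval. In each statement below, $c,c'$ are positive constants and $M$ is sufficiently large. The upper bounds hold for every $\alpha\in I$, and the lower bounds for almost every $\alpha\in I$.*

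(a) *If $\mathcal P\subset\{0,1\}$, then $M^{-c}\le L_M(\alpha)\le c'/M$.*

(b) *If $\mathcal P$ consists of algebraic numbers, not all 0 or 1, then $e^{-cM}\le L_M(\alpha)\le e^{-c'M}$.*

(c) *If $\mathcal P$ contains a transcendental number, then $e^{tM}L_M(\alpha)\to0$ for every real $t$ and every $\alpha\in I$.*

(d) *If $\mathcal P$ contains a typical number, then $M^{-cM}\le L_M(\alpha)\le M^{-c'M}$.*

*In particular, for almost every $\alpha\in I$, the loss decays faster than every exponential if and only if $\mathcal P$ contains a transcendental number.*

*Proof.* The upper bounds in (a) and (b) are Corollary 3.3. Part (d) follows from Corollary 4.3(ii) and Lemmas 3.1 and 5.1.

For (c), let $p\in\mathcal P$ be transcendental, and fix $\kappa$. Take a large $H$ as in Lemma 4.4. Put $d=\ell=6\kappa$, and let $k$ be the least multiple of $d$ with $2^k\ge H^4$. We may assume that $k\ge2^d$ and $H\ge2^{k/5}$.

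Apply Lemma 3.2 to the slow scan of depth $d$, with $b=k/d$. The size is $O(bd+k+2^d)=O(k)$, with a constant that does not depend on $\kappa$. The means are
$$(1-2^{-d})(1-p)\,2^{-k}Q(p),$$
where $Q$ is any integer polynomial of degree less than $d$ whose coefficients are less than $2^k$ in absolute value. For $|t|\le2^{k-1}$, the polynomial of Lemma 4.4 is of this kind. We thus have an $(O(k),O(d),\eta,\varepsilon)$-family with
$$\eta=(1-p)/4,\qquad\varepsilon=2^{-\kappa k/20}.$$

Fix $H$ so large that $\varepsilon\le\eta^2/3$ and $2\varepsilon/\eta\le2^{-\kappa k/40}$. Lemmas 3.4 and 3.1 show that, for all large $n$,
$$L_M(\alpha)\le c\kappa\,2^{-\kappa kn/40}\quad\text{whenever }M\ge ckn+c\kappa,$$
with $c$ independent of $\kappa$. It follows that
$$\liminf_M M^{-1}\log_2(1/L_M(\alpha))\ge\kappa/(40c).$$
Since $\kappa$ is arbitrary, (c) is proved.

It remains to prove the lower bounds in (a) and (b). Let $u$ be admissible, and put $n=(N+1)M$. Among the recurrent classes of nodes that can be reached from $(m_0,0)$, let $Z$ have the largest average reward, and let $\pi$ be its stationary distribution. Then $K_\pi\le\alpha$ by (1.2), and the loss of $u$ is at least the right side of (2.3). By Lemma 2.4, some node $(m,0)\in Z$ has mass at least $c/M$.

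Suppose first that some node of $Z$ uses a pair that is not conserving. Take a shortest path from $(m,0)$ to such a node. It has fewer than $n$ steps, and each step uses an essential pair. If $p_*$ is the least positive element of $\mathcal P$, the final node has mass at least $cp_*^{\,n}/M$. There are only finitely many positive values of $\Delta$. The loss is therefore at least $c/M$ in case (a), and at least $e^{-O(M)}$ in case (b).

Otherwise every node of $Z$ uses an essential pair, and the loss is at least $\gamma(\alpha-K_\pi)$. By (5.1), it suffices to count the values of $K_\pi$ that can arise from such classes.

In case (a), $Z$ is a cycle of length at most $n$. Its average cost is determined by the number of times each pair is used, so there are $M^{O(1)}$ values.

In case (b) we use the Markov chain tree theorem [2]. The mass of a node is proportional to the sum, over the spanning trees of $Z$ directed toward that node, of the product of the transition probabilities on the edges. Each node has at most $N+1$ successors. Hence
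$$K_\pi=\frac{\sum_{x,a}F_{xa}D(x,a)}{\sum_{x,a}F_{xa}},$$
where each $F_{xa}$ is a sum of at most $n(N+1)^n$ products of fewer than $n$ elements of $\mathcal P$.

Choose a positive integer $j$ such that $j\mathcal P$ consists of algebraic integers. Then $j^nF_{xa}$ is an algebraic integer in the fixed number field $\mathbb Q(\mathcal P)$, and all its conjugates have modulus at most $e^{O(M)}$. The integers of this field form a lattice under the embedding by conjugates, so there are only $e^{O(M)}$ such numbers. The number of pairs $(x,a)$ is fixed, and so $K_\pi$ takes at most $e^{O(M)}$ values. ∎

## VI. Other Constraint Hypotheses

We turn to Question 1.3. Let $D$ and $\alpha$ now be vectors in $\mathbb R^m$, with (1.2) understood componentwise. Under Hypothesis 2.1, $V(\alpha)$ is the largest reward of a convex combination of the points $(R(g),K(g))$, $g$ simple, whose cost is at most $\alpha$ [8, 15]. Thus $V$ is concave, non-decreasing, and piecewise affine on the polyhedron of feasible levels.

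Almost every feasible $\alpha$ lies in an open set $W$ on which $V(\alpha)=J+\gamma\cdot\alpha$ for some $J$ and some vector $\gamma\ge0$. Call constraint $i$ *binding* on $W$ if $\gamma_i>0$.

**Theorem 6.1.** *Let $\mathbf A$ be finite, let the law of motion be typical, and suppose that exactly $r\ge1$ constraints are binding on $W$. Then for almost every $\alpha\in W$,*
$$\lim_{M\to\infty}\frac{\log(1/L_M(\alpha))}{M\log M}=\frac Nr.$$

*Proof.* By concavity, $R(g)\le V(K(g))\le J+\gamma\cdot K(g)$ for every simple $g$. Let $\mathbf G^*$ be the set of simple policies for which $R(g)=J+\gamma\cdot K(g)$. An optimal convex combination for a level in $W$ involves only members of $\mathbf G^*$, and meets the binding constraints with equality. In particular, $J$ is the constant in the DPE for $C-\gamma\cdot D$, and (2.3) holds with $\gamma\cdot(\alpha-K_\pi)$ as its first term on the right. All states are recurrent, so the members of $\mathbf G^*$ use only conserving pairs.

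The loss of an admissible $u$ is therefore at least a constant times the distance between the binding parts of $\alpha$ and $K_0(u)$. The count in Lemma 5.1 applies to these vectors. In $\mathbb R^r$ the right side of (5.1) becomes $(M^2n_M)^{-1/r}$. This gives $L_M(\alpha)\ge M^{-NM/r}e^{-O(M)}$ for almost every $\alpha\in W$.

For the upper bound, fix $\alpha\in W$, and define the vectors $z(g)$ by (3.1). Consider optimal combinations at the levels $\alpha+v$ for small $v$, and rescale. We find that for every $v\in\mathbb R^m$, some nonnegative combination of the $z(g)$, $g\in\mathbf G^*$, equals $v$ in the binding coordinates and is at most $v$ in the others.

We can therefore choose $g_1,\dots,g_r\in\mathbf G^*$ such that the binding parts of the $z(g_i)$ are linearly independent. We can then choose $\theta_g\ge0$ such that
$$\sum_{i=1}^rz(g_i)+\sum_{g\in\mathbf G^*}\theta_gz(g)$$
vanishes in the binding coordinates and is at most $-1$ in the others.

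Take the family of Corollary 4.3(i), built on a policy in $\mathbf G^*$, with $\lfloor M/r\rfloor$ in place of $M$. Its accuracy is $\varepsilon=M^{-(N/r-o(1))M}$. Put $n=\lceil\log^2M\rceil$. In each round the controller runs $r$ tossers, with means $\mu_1,\dots,\mu_r$. If the $i$th has output $+1$, it is followed by $2n$ cycles of $g_i$. The round ends with $\lceil n\theta_g\rceil$ cycles of each $g\in\mathbf G^*$. For large $M$ this fits into $M$ memory states.

The expected excess of a round is
$$n\sum_i\mu_iz(g_i)+n\Big[\sum_iz(g_i)+\sum_g\theta_gz(g)\Big]+\zeta,\tag{6.1}$$
where $\zeta=O(\log M)$. By synchrony, $\zeta$ does not depend on the $\mu_i$.

Let $c$ be a large constant. By linear independence, there are real numbers $\mu_i^*=O(1/\log M)$ that make every binding coordinate of (6.1) equal to $-cn\varepsilon$. For large $M$ they lie in $[-\eta,\eta]$, so we may choose tossers with $|\mu_i-\mu_i^*|\le\varepsilon$. If $c$ is large enough, the binding coordinates of (6.1) then lie in $[-2cn\varepsilon,0]$. The other coordinates are at most $-n+O(\log M)$, which is negative.

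By the renewal reward theorem the controller is admissible, and by (2.3) its loss is $O(n\varepsilon)$. ∎

The controllers constructed here assume that the model is known exactly, and we make no claim about their behavior when it is perturbed. We have also left two constants undetermined: the exponential rate in Theorem 5.4(b), and the number that replaces $N$ in (5.2) when some transition probabilities are required to vanish.
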